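# Exact Recovery in Dynamic Networks: An Elementary Proof under Two Link Evolution Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moghaddam and Nosratinia stated the exact recovery threshold for two dynamic stochastic block models. Below the threshold, maximum likelihood fails with probability tending to one. At or above it, a semidefinite program recovers the communities. We give one short, self-contained proof for both models. Earlier analyses of this semidefinite program import a spectral norm bound from random matrix theory. We obtain that bound from a direct count of closed walks, whose main step is the inequality $r(r+1/r)\ge1$. A single change of measure supplies every other estimate. The proof includes the case of equality, which the standard argument cannot reach, and the only theorem it quotes is the scalar central limit theorem.

**Index Terms**—Community detection, stochastic block model, dynamic network, exact recovery, semidefinite programming, moment method.

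## 1 Introduction

When a network is observed repeatedly, each pair of nodes has a history of edges, and that history is evidence about whether the two nodes share a community. Exact recovery asks when this evidence suffices to classify every node correctly.

Moghaddam and Nosratinia [1] studied this question for two equal communities, in a model with persistent edges and in a model with several snapshots of the same labels. In each model the answer depends on one number $\mu$. If $\mu<2$, the success probability of maximum likelihood tends to zero. If $\mu\ge2$, the success probability of a semidefinite program (SDP) tends to one.

### 1.1 Contribution

We prove Theorems 1–4 of [1] together, without using any lemma of [1]. Once the history of a pair is regarded as a single state, the two models have the same form. The proof then rests on three arguments.

1. *A count of closed walks.* We construct a random walker that produces each relevant walk with probability at least $(8\ell)^{-\ell/2}$, where $\ell$ is the length. This bounds the number of walks, and the spectral norm bound follows in a few lines.
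2. *One change of measure.* The same identity gives the lower tail estimate for the converse and the upper tail estimates for the SDP.
3. *Weak nodes are not adjacent.* When $\mu=2$, some nodes carry too little evidence to overcome the norm bound. No two of them share an edge of nonzero weight, and this is enough.

The first argument is the main simplification. Table 1 shows what it replaces. The third is needed only for equality, where the proof in [1] has a gap (Remark 2).

TABLE 1. Tools behind proofs that the SDP succeeds

| Proof | Range established | Tools |
|---|---|---|
| [4], static model | $\mu>2$ | Convex ordering, symmetrization, Seginer's theorem, Talagrand's inequality |
| [5], static model | $\mu>2$ | The bound of [11], which uses comparison with a Gaussian matrix, Slepian's lemma and concentration of measure |
| [1] | $\mu>2$ (stated for $\mu\ge2$) | The norm bound of [4] |
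| This paper | $\mu\ge2$ | Markov's inequality, and the central limit theorem when $\mu=2$ |

### 1.2 Related Works

The static threshold was found by Abbe, Bandeira and Hall [2] and by Mossel, Neeman and Sly [3], who also showed that recovery is possible at equality. Hajek, Wu and Xu [4] and Bandeira [5] proved that the SDP succeeds strictly above the threshold. The refinement of Fei and Chen [6] still requires an excess of order $1/\sqrt{\ln n}$. Information-theoretic limits for pairs with several states were studied by Jog and Loh [7], and for temporal models by Avrachenkov, Dreveton and Leskelä [8].

We keep the diagonal dual certificate of [2], [4], [5]. Our converse shortens the argument of [2], which finds a misleading node inside a small test set. Combining an exponential change of measure with the central limit theorem is the classical method of Cramér and of Bahadur and Ranga Rao [14].

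The norm bound in Lemma 3 is known. Versions are due to Feige and Ofek [9], Seginer [10], Bandeira and van Handel [11], and [4]. Counting walks by distinguishing new edges from old ones goes back to Füredi and Komlós [12], and a degree-weighted version appears in [13]. We are not aware of an earlier use of the walker in Lemma 2.

Hoffman, Kahle and Paquette [15] treat low-degree nodes as a small independent set in their study of spectral gaps. Guo, Fang and Lu [16] separate low-margin nodes by a Schur complement, for an SDP with logarithmically many communities and away from critical cases. Our treatment of equality is a simple instance of this kind of separation.

## 2 Link Evolution Models

Let $n$ be even and put $\theta=\frac{\ln n}{n}$. The true labels at the time of interest form a vector $\boldsymbol g\in\{\pm1\}^n$ that is *balanced*, meaning $\boldsymbol g^\top\mathbf 1=0$. Write $\mathbf Z^*=\boldsymbol g\boldsymbol g^\top$ and $\mathbf J=\mathbf 1\mathbf 1^\top$. Model parameters are fixed, and "with high probability" means with probability tending to one as $n\to\infty$.

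The *state* $s_{ij}$ of a pair is its observed edge history. It lies in a fixed finite set, and state $0$ means that no snapshot contains the edge. The state equals $s$ with probability $p_s$ if $g_i=g_j$, and with probability $q_s$ otherwise. As in the likelihood and tail computations of [1], the states of distinct pairs are independent given $\boldsymbol g$.

In both models there are constants $a_s,b_s\ge0$ such that

$$p_s=a_s\theta+O(\theta^2),\qquad q_s=b_s\theta+O(\theta^2)\qquad(s\ne0).\tag{1}$$

Define

$$\mu\triangleq\sum_{s\ne0}\big(\sqrt{a_s}-\sqrt{b_s}\big)^2.\tag{2}$$

We call weights $w_s$, which may depend on $n$, *admissible* if for some constant $M\ge1$,

$$w_0=0,\qquad |w_s|\le M,\qquad a_s=e^{w_s}b_s+O(\theta)\qquad(s\neq0).\tag{3}$$

The weighted adjacency matrix $\mathbf W$ has entries $W_{ij}=w_{s_{ij}}$ for $i\ne j$ and zero diagonal.

### 2.1 Markov SBM Graphs

Fix $a\ge b>0$, $\eta\in(0,1]$ and $\epsilon\in[0,\frac{a-b}2]$, and let $\tilde a=a-\epsilon$ and $\tilde b=b+\epsilon$. We observe two adjacency matrices, $\mathbf A(t-1)$ and $\mathbf A(t)$.

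If $g_i=g_j$, then $A_{ij}(t-1)$ is Bernoulli$(\tilde a\theta)$. With probability $1-\eta$ this value is copied to $A_{ij}(t)$, and otherwise $A_{ij}(t)$ is a fresh Bernoulli$(a\theta)$ variable. If $g_i\ne g_j$, the same holds with $\tilde b,b$ in place of $\tilde a,a$. The SDP of [1, Eqs. (7)–(8)] uses

$$\mathbf W=\ln\!\Big(\frac ab\Big)\big(\mathbf A(t)-\mathbf A(t)\circ\mathbf A(t-1)\big)+\ln\!\Big(\frac{\tilde a}{\tilde b}\Big)\mathbf A(t-1),\tag{4}$$

where $\circ$ is the entrywise product.

TABLE 2. Nonzero states $s=(A_{ij}(t-1),A_{ij}(t))$

| $s$ | $p_s$ | $a_s$ | $b_s$ | $w_s$ in (4) |
|---|---|---|---|---|
| $(0,1)$ | $(1-\tilde a\theta)\,\eta a\theta$ | $\eta a$ | $\eta b$ | $\ln(a/b)$ |
| $(1,0)$ | $\tilde a\theta\,\eta(1-a\theta)$ | $\eta\tilde a$ | $\eta\tilde b$ | $\ln(\tilde a/\tilde b)$ |
| $(1,1)$ | $\tilde a\theta\,(1-\eta+\eta a\theta)$ | $(1-\eta)\tilde a$ | $(1-\eta)\tilde b$ | $\ln(\tilde a/\tilde b)$ |

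Table 2 verifies (1) and (3), including when $\eta=1$, and gives

$$\mu=\eta\big(\sqrt a-\sqrt b\big)^2+\big(\sqrt{a-\epsilon}-\sqrt{b+\epsilon}\big)^2.\tag{5}$$

### 2.2 Multi-observation Model

Here the state records the edges in a window of fixed length, during which the labels are constant. For $s\ne0$ we have $p_s=a_s\theta$ and $q_s=b_s\theta$. The estimators of [1, Eqs. (9)–(10)] use $w_s=\ln(a_s/b_s)$, which presupposes $a_s,b_s>0$ once impossible states are discarded. These weights are admissible. They may have either sign.

## 3 Exact Recovery via SDP

The combinatorial estimator is

$$\hat{\mathbf Z}=\hat{\boldsymbol h}\hat{\boldsymbol h}^\top,\qquad \hat{\boldsymbol h}\in\arg\max\big\{\boldsymbol h^\top\mathbf W\boldsymbol h:\ \boldsymbol h\in\{\pm1\}^n,\ \boldsymbol h^\top\mathbf 1=0\big\},\tag{6}$$

with ties broken uniformly at random. Its relaxation is

$$\max\ \langle\mathbf W,\mathbf Z\rangle_F\quad\text{s.t.}\quad\mathbf Z\succeq0,\quad Z_{ii}=1\ \ (i\in[n]),\quad\langle\mathbf J,\mathbf Z\rangle_F=0.\tag{7}$$

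Exact maximum likelihood is a case of (6). Take

$$w_s=\ln\frac{p_s\,q_0}{q_s\,p_0}.\tag{8}$$

Every balanced $\boldsymbol h$ has $\sum_{i<j}h_ih_j=-n/2$, so its log-likelihood is $\frac14\boldsymbol h^\top\mathbf W\boldsymbol h$ plus a term that does not depend on $\boldsymbol h$. In both models each ratio $p_s/q_s$ has a finite positive limit. Together with (1), this shows that the weights (8) are admissible.

**Theorem 1** (Necessary Condition)**.** *In either model, with any admissible weights, if $\mu<2$ then*

$$\lim_{n\to\infty}\mathbb P(\hat{\mathbf Z}=\mathbf Z^*)=0.$$

*If $\boldsymbol g$ is uniformly distributed over balanced vectors, the same holds for every estimator.*

*Proof.* The proof is in Appendix A. □

**Theorem 2** (Sufficient Condition)**.** *In either model, with any admissible weights, if $\mu\ge2$ then with high probability $\mathbf Z^*$ is the unique maximizer of* (7).

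*Proof.* The proof is in Appendix B. □

**Remark 1.** In the Markov model, $\mu$ is given by (5). Theorem 1 with the weights (8) and Theorem 2 with the weights (4) give [1, Theorems 1 and 2]. In the multi-observation model, the weights $\ln(a_s/b_s)$ give [1, Theorems 3 and 4]. With one nonzero state, Theorem 2 also shows that the SDP of [4] succeeds on the boundary $(\sqrt a-\sqrt b)^2=2$ when $a,b>0$.

**Remark 2.** The proofs in [1], [4] need every margin $d_i$, defined in Appendix A, to exceed a norm bound of order $\sqrt{\ln n}$. When $\mu=2$ this fails: by (12), for every $c>0$ some margin is at most $c\sqrt{\ln n}$ with high probability. Equality therefore needs an additional argument.

## 4 Conclusion

Both link evolution models are block models with finitely many pair states, and one proof covers them. The constant $2$ comes from the exponential moment of a single node's margin. The interaction between nodes is controlled by counting closed walks, with no appeal to matrix concentration. At the threshold, the SDP still succeeds because the nodes with small margins do not interact directly.

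## Appendix A: Proof of Theorem 1

For a node $i$ and a set $\mathcal H\subset[n]$, define

$$d_i\triangleq\sum_{j}g_ig_jW_{ij},\qquad d_i^{\mathcal H}\triangleq\sum_{j\notin\mathcal H}g_ig_jW_{ij}.$$

We call $d_i$ the *margin* of $i$.

We use the central limit theorem in the following form [17, Theorem 27.2]. Consider a sequence of sums of independent random variables, with all summands bounded by one constant. If the variances of the sums tend to infinity, then the standardized sums converge in law to $\mathcal N(0,1)$.

**Lemma 1.** *Let $\mu>0$. The following hold uniformly over nodes $i$ and nonrandom sets $\mathcal H$ with $|\mathcal H|\le n/\ln^2n$.*

*(a) For large $n$ and all real $x$, $\ \mathbb P(d_i^{\mathcal H}\le x)\le2n^{-\mu/2}e^{x/2}$.*

*(b) For each constant $K$, $\ \mathbb P(d_i^{\mathcal H}\le K)=o(n^{-\mu/2})$.*

*(c) For each real constant $c$, $\ \mathbb P\big(d_i^{\mathcal H}\le c\sqrt{\ln n}\big)\ge n^{-\mu/2}e^{(c/2-o(1))\sqrt{\ln n}}$.*

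*Proof.* Write $d=d_i^{\mathcal H}$. It is a sum of independent terms: $k_+$ terms $W_{ij}$ from the community of $i$, and $k_-$ terms $-W_{ij}$ from the other community. The bound on $|\mathcal H|$ gives $k_\pm\theta=\frac12\ln n+o(1)$.

By (3), $a_s$ and $b_s$ are both positive or both zero. In either case, (1) and (3) give, for $s\ne0$,

$$p_se^{-w_s/2}=\theta\sqrt{a_sb_s}+O(\theta^2),\qquad q_se^{w_s/2}=\theta\sqrt{a_sb_s}+O(\theta^2).\tag{9}$$

Since $n\theta^2\to0$, it follows that

$$\begin{aligned}\Lambda\triangleq\mathbb E\,e^{-d/2}&=\Big[1+\theta\sum_{s\neq0}\big(\sqrt{a_sb_s}-a_s\big)+O(\theta^2)\Big]^{k_+}\Big[1+\theta\sum_{s\ne0}\big(\sqrt{a_sb_s}-b_s\big)+O(\theta^2)\Big]^{k_-}\\&=(1+o(1))\,n^{-\mu/2}.\end{aligned}\tag{10}$$

Let $\tilde{\mathbb P}$ have density $e^{-d/2}/\Lambda$ with respect to $\mathbb P$. Then

$$\mathbb P(d\le x)=\Lambda\,\tilde{\mathbb E}\big[e^{d/2}\,\mathbb 1_{\{d\le x\}}\big],\tag{11}$$

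which proves (a).

The density factorizes, so the terms of $d$ remain independent under $\tilde{\mathbb P}$. By (9), each pair in the sum now has state $s\ne0$ with probability $\theta\sqrt{a_sb_s}+O(\theta^2)$, whichever community $j$ belongs to. Hence

$$\tilde{\mathbb E}\,d=(k_+-k_-)\,\theta\sum_{s\ne0}w_s\sqrt{a_sb_s}+O(n\theta^2)=o(1).$$

The variance of $d$ under $\tilde{\mathbb P}$ is $(\sigma^2+o(1))\ln n$, where $\sigma^2=\sum_{s:\,a_s>0}\sqrt{a_sb_s}\,\ln^2(a_s/b_s)$ is positive because $\mu>0$. Thus, under $\tilde{\mathbb P}$ and along any sequence of choices of $i$ and $\mathcal H$, the variable $d/\sqrt{\ln n}$ converges in law to $\mathcal N(0,\sigma^2)$.

For (b), take $x=K$ and $u=(\ln n)^{1/4}$. The expectation in (11) is at most

$$e^{-u/2}+e^{K/2}\,\tilde{\mathbb P}(-u<d\le K),$$

which tends to zero. For (c), take $x=c\sqrt{\ln n}$ and any $\delta>0$. The expectation is at least

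$$e^{(c-\delta)\sqrt{\ln n}/2}\ \tilde{\mathbb P}\big(c-\delta<d/\sqrt{\ln n}\le c\big),$$

and the last probability has a positive limit. □

*Proof of Theorem 1.* If $\mu=0$, then $p_s=q_s$ for all $s$ in both models. By symmetry, $\hat{\mathbf Z}$ is then uniform over the $\frac12\binom n{n/2}$ bisections, so its success probability tends to zero. Now assume $\mu>0$.

Fix a real constant $c$ and a set $\mathcal H$ of $\lfloor n/\ln^2n\rfloor$ nodes in one community. The variables $d_i^{\mathcal H}$, $i\in\mathcal H$, are independent and identically distributed. They are also independent of the states of the pairs inside $\mathcal H$. Let $\pi=\mathbb P(d_i^{\mathcal H}\le c\sqrt{\ln n})$.

By Lemma 1(c), $|\mathcal H|\pi\to\infty$ if $\mu<2$, and also if $\mu=2$ and $c>0$. In these cases, with probability $1-(1-\pi)^{|\mathcal H|}\to1$, some $i\in\mathcal H$ has $d_i^{\mathcal H}\le c\sqrt{\ln n}$. Choose the first such $i$. This choice does not depend on the pairs inside $\mathcal H$. So with conditional probability $1-O(|\mathcal H|\theta)\to1$, all pairs joining $i$ to the rest of $\mathcal H$ have state $0$, and then $d_i=d_i^{\mathcal H}$. Applying this to both communities, we find that with high probability

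$$\text{each community contains a node of margin at most }c\sqrt{\ln n}.\tag{12}$$

For $\mu<2$ take $c=-1$, and let $i,j$ be such nodes in opposite communities. Exchanging their labels gives a balanced vector $\boldsymbol h$ with

$$\boldsymbol h^\top\mathbf W\boldsymbol h-\boldsymbol g^\top\mathbf W\boldsymbol g=-4d_i-4d_j-8W_{ij}\ge8\sqrt{\ln n}-8M>0$$

for large $n$. Hence $\hat{\mathbf Z}\neq\mathbf Z^*$ with high probability.

Finally, maximum likelihood has the same success probability for every $\boldsymbol g$, and under the uniform prior no estimator has a larger one. The last assertion therefore follows by taking the weights (8). □

## Appendix B: Proof of Theorem 2

A *closed walk* of length $\ell$ is a sequence $v_0,v_1,\dots,v_\ell=v_0$ in $[n]$ with consecutive terms distinct. Its edges are the unordered pairs $\{v_{k-1},v_k\}$. It is *doubled* if each of its edges is used at least twice. Its *profile* is the vector $\boldsymbol m$ with $m_u=|\{1\le k\le\ell:v_k=u\}|$, so that $\sum_um_u=\ell$.

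**Lemma 2.** *At most $(8\ell)^{\ell/2}$ doubled closed walks of length $\ell$ have a given starting node and a given profile $\boldsymbol m$.*

*Proof.* Let $\mathcal W$ be the set of these walks, and start a random walker at the given node. While its path is a proper initial segment of a walk in $\mathcal W$, it moves from its current node $u$ to $v$ with probability

$$\frac{m_v}{2\ell}+\frac1{4m_u}\,\mathbb 1_{\{\text{the edge }\{u,v\}\text{ has already been used}\}}.\tag{13}$$

It halts with the remaining probability, and it also halts when its path is no longer such a segment. A walk in $\mathcal W$ has at most $2m_u$ edges at $u$. So the numbers (13) sum over $v$ to at most $\frac12+\frac12$, and the rule is well defined.

Fix a walk in $\mathcal W$. For each of its edges $\{u,v\}$ put $r=\sqrt{2m_um_v/\ell}$, which is symmetric in $u$ and $v$. The probability (13) of the step $u\to v$ equals

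$$\frac1{\sqrt{8\ell}}\,\sqrt{\frac{m_v}{m_u}}\times\begin{cases}r&\text{on the first use of the edge},\\ r+1/r&\text{on each later use.}\end{cases}$$

Multiply over the $\ell$ steps. The factors $\sqrt{m_v/m_u}$ cancel because the walk is closed. An edge used $k\ge2$ times contributes $r(r+1/r)^{k-1}\ge r^2+1\ge1$.

Thus the walker traces each member of $\mathcal W$ with probability at least $(8\ell)^{-\ell/2}$. These events are disjoint, so $|\mathcal W|\le(8\ell)^{\ell/2}$. □

**Lemma 3.** *Let $\mathbf N=\mathbf W-\mathbb E\mathbf W$. There is a constant $C$ such that, with high probability, the spectral norm satisfies $\|\mathbf N\|\le C\sqrt{\ln n}$.*

*Proof.* The matrix $\mathbf X=\mathbf N/(2M)$ has zero diagonal. Its entries above the diagonal are independent, centered, and at most $1$ in absolute value. By (1), $\mathbb EX_{ij}^2\le\mathbb P(s_{ij}\ne0)\le\rho$, where $\rho\triangleq\kappa\theta$ for a constant $\kappa\ge1$. Take $n$ large enough that $1/n\le\rho\le1$, and let $\ell=2\lceil\ln n\rceil$.

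Expand $\mathbb E\operatorname{tr}\mathbf X^\ell$ as a sum over closed walks. A walk that is not doubled contributes zero. A doubled walk contributes at most one factor $\rho$ for each distinct edge. Being connected, it has at least $|\operatorname{supp}\boldsymbol m|-1$ distinct edges. Summing over starting nodes and profiles, Lemma 2 gives

$$\mathbb E\|\mathbf X\|^\ell\le\mathbb E\operatorname{tr}\mathbf X^\ell\le\frac n\rho\,(8\ell)^{\ell/2}\sum_{m_1+\dots+m_n=\ell}\rho^{|\operatorname{supp}\boldsymbol m|}.$$

In the last sum, insert the factor $2^\ell\prod_u2^{-m_u}=1$ and then drop the constraint on $\sum_um_u$. The sum is at most

$$2^\ell\Big(1+\rho\sum_{k\ge1}2^{-k}\Big)^n=2^\ell(1+\rho)^n\le2^\ell n^\kappa.$$

Therefore $\mathbb E\|\mathbf X\|^\ell\le n^{\kappa+2}(32\ell)^{\ell/2}$. By Markov's inequality,

$$\mathbb P\big(\|\mathbf X\|>e^{\kappa+2}\sqrt{32\ell}\,\big)\le n^{\kappa+2}e^{-(\kappa+2)\ell}\le n^{-\kappa-2}.\qquad\square$$

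The next lemma describes the set of *weak* nodes, $\mathcal S\triangleq\{i:d_i\le\frac12\ln n\}$.

**Lemma 4.** *Let $\mu\ge2$ and let $K$ be a constant. With high probability,*

$$\min_id_i>K,\qquad|\mathcal S|\le\sqrt n,\qquad W_{ij}=0\ \text{ for all }i,j\in\mathcal S.$$

*Proof.* The first claim follows from Lemma 1(b) and a union bound. Lemma 1(a) gives $\mathbb E|\mathcal S|\le2n^{1/4}$, so the second follows from Markov's inequality.

Suppose that $i,j\in\mathcal S$ and $W_{ij}\ne0$. Then

$$s_{ij}\ne0,\qquad d_i^{\{i,j\}}\le\tfrac12\ln n+M,\qquad d_j^{\{i,j\}}\le\tfrac12\ln n+M.$$

These three events depend on disjoint sets of pairs, so they are independent. By (1) and Lemma 1(a), they occur together with probability $O(\theta n^{-3/2})$. The sum over all $i,j$ is $O(\ln n/\sqrt n)$, which tends to zero. □

*Proof of Theorem 2.* Let $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$ and $\mathbf R=\mathbf D-\mathbf W$. By the definition of the margins, $\mathbf R\boldsymbol g=\mathbf 0$. It suffices to show that, with high probability,

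$$\mathbf x^\top\mathbf R\mathbf x>0\quad\text{for every unit vector }\mathbf x\perp\mathbf 1,\boldsymbol g.\tag{14}$$

Indeed, write a feasible matrix of (7) as $\mathbf Z=\sum_k\mathbf v_k\mathbf v_k^\top$. The constraint $\langle\mathbf J,\mathbf Z\rangle_F=0$ forces $\mathbf v_k\perp\mathbf 1$. Hence $\mathbf v_k=c_k\boldsymbol g+\mathbf x_k$ with $\mathbf x_k\perp\mathbf 1,\boldsymbol g$. Since $Z_{ii}=1$,

$$\langle\mathbf W,\mathbf Z^*-\mathbf Z\rangle_F=\operatorname{tr}\mathbf D-\langle\mathbf W,\mathbf Z\rangle_F=\langle\mathbf R,\mathbf Z\rangle_F=\sum_k\mathbf x_k^\top\mathbf R\mathbf x_k.$$

By (14), this is positive unless every $\mathbf x_k$ vanishes. In that case $\mathbf Z$ is a multiple of $\mathbf Z^*$, and its diagonal forces $\mathbf Z=\mathbf Z^*$.

To prove (14), work on the events of Lemmas 3 and 4 with $K=4C^2+1$. All error terms below are uniform in $\mathbf x$. We have

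$$\mathbb E\mathbf W=\alpha\mathbf J+\beta\boldsymbol g\boldsymbol g^\top-(\alpha+\beta)\mathbf I$$

for some $\alpha,\beta=O(\theta)$. So every unit vector $\mathbf x\perp\mathbf 1,\boldsymbol g$ satisfies

$$\mathbf x^\top\mathbf R\mathbf x=\mathbf x^\top\mathbf D\mathbf x-\mathbf x^\top\mathbf N\mathbf x+o(1).\tag{15}$$

Split $\mathbf x=\mathbf y+\mathbf z$, with $\mathbf y$ supported on $\mathcal S$ and $\mathbf z$ on its complement. Then

$$\mathbf x^\top\mathbf D\mathbf x\ge K\|\mathbf y\|^2+\tfrac12\ln n\,\|\mathbf z\|^2.$$

On $\mathcal S\times\mathcal S$ the matrix $\mathbf W$ vanishes, so the entries of $\mathbf N$ there are $O(\theta)$. Hence $\mathbf y^\top\mathbf N\mathbf y=O(|\mathcal S|\theta)=o(1)$, and

$$\begin{aligned}\mathbf x^\top\mathbf N\mathbf x&\le2C\sqrt{\ln n}\,\|\mathbf y\|\|\mathbf z\|+C\sqrt{\ln n}\,\|\mathbf z\|^2+o(1)\\&\le4C^2\|\mathbf y\|^2+\big(\tfrac14\ln n+C\sqrt{\ln n}\big)\|\mathbf z\|^2+o(1).\end{aligned}$$

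Substituting both bounds into (15) gives, for large $n$,

$$\mathbf x^\top\mathbf R\mathbf x\ge\|\mathbf y\|^2+\big(\tfrac14\ln n-C\sqrt{\ln n}\big)\|\mathbf z\|^2-o(1)\ge1-o(1).$$

This proves (14). □

**Remark 3.** If $\mu>2$, the proof can stop at (15). Lemma 1(a) and a union bound give $\min_id_i>\frac{\mu-2}{2}\ln n$ with high probability, and this exceeds the bound of Lemma 3. Neither Lemma 4 nor the central limit theorem is then needed.
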